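# Dissolution bounds and an exact stability criterion for Mahalanobis fixed point clusters in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hennig (2009) bounded the dissolution point of one-dimensional fixed point clusters. Here an explicit bound is derived for Mahalanobis fixed point clusters with nonsingular covariance matrix in any dimension. For every such cluster, two inequalities are necessary and sufficient for the cluster to be preserved under all additions of $g$ points, in all datasets in which it has a given Mahalanobis isolation. The isolation threshold depends only on $g$, the cluster size and the cutoff. For suitable clusters it is also the exact threshold for dissolution. Isolation robustness is shown in any dimension for all clusters that resist dissolution as datasets on their own.

## 1 Introduction

A fixed point cluster (FPC; Hennig (2003), Hennig and Christlieb (2002)) consists of exactly those data points that are not outliers relative to its own mean and covariance matrix. Points added inside the corresponding ellipsoid can push members of the cluster out or draw other points in.

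The main theorem of Hennig (2009) limits this effect for one-dimensional data, provided that few points lie between an inner and an outer radius around the cluster. The radii are defined implicitly, as extremes over runs of the fixed point algorithm, and conservative bounds are supplied for them. I know of no later improvement or multivariate version. Other clustering methods are treated in Hennig (2008) and, in terms of parameter breakdown, in Gallegos and Ritter (2005).

The present paper removes the restriction to one dimension and gives explicit radii (Theorem 1, Corollary 1). If no original point may be lost or gained, the radii are optimal for every cluster with nonsingular covariance matrix (Theorem 2). Theorem 3 gives datasets for which the resulting bound is the exact dissolution point. Theorem 4 extends isolation robustness to any dimension under the weakest possible homogeneity condition.

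Two ideas come from earlier work. The first is to place each added point on the current boundary. This occurs in Example 1 of Hennig (2009). It is optimal against a ball of fixed radius around a running mean (Nelson and Joseph (2006), Kloft and Laskov (2010)). For FPCs its optimality needs a different argument, because the ellipsoid changes shape and can grow in one direction by discarding points in another. The second idea is to follow a monotone scatter or volume criterion along an iteration. Compare the convergence proofs for FPC algorithms, Rousseeuw and Van Driessen (1999), and Dunagan and Vempala (2004).

Section 2 recalls the robustness concepts. The results are stated in Section 3 and proven in Section 4.

## 2 Robustness concepts

### 2.1 The dissolution point

Datasets are finite families of points in $\mathbb R^p$, counted with multiplicity. Throughout, $X$ is the original dataset, $Y$ consists of the added points, and $C\subseteq X$ is a cluster of size $n$. The Jaccard similarity is $\gamma(C,B)=|C\cap B|/|C\cup B|$.

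**Definition 1** (Hennig (2008, 2009)). $Y$ **dissolves** $C$ if $\gamma(C,D\cap X)\le\frac12$ for every cluster $D$ of $X\cup Y$. The **dissolution point** $\Delta(X,C)$ is the infimum of $|Y|/(n+|Y|)$ over all such $Y$.

Thus $C$ is compared with the most similar new cluster. Say that $C$ is **preserved** under $Y$ if $D\cap X=C$ for some cluster $D$ of $X\cup Y$.

### 2.2 Isolation robustness

Let $i(C)$ be the smallest Euclidean distance between $C$ and $X\setminus C$, with $i(C)=\infty$ if $X=C$.

**Definition 2** (Hennig (2009)). A method is **isolation robust of type II** under a homogeneity condition if, for clusters $C$ satisfying that condition, there is a finite $v$, depending only on $g$ and the distances within $C$, with the following property. If $i(C)>v$ and $|Y|\le g$, some cluster $D$ of $X\cup Y$ has $D\cap X\subseteq C$ and $\gamma(C,D\cap X)>\frac12$.

## 3 Fixed point clusters

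### 3.1 Definition and notation

Fix a cutoff $c>p$, usually an upper quantile of $\chi^2_p$, and put $a=\sqrt c$. For a nonempty set $D$, let $m_D$ be its mean, and put
$$W_D=\sum_{x\in D}(x-m_D)(x-m_D)',\qquad S_D=W_D/|D|.$$
Call $D$ **regular** if $S_D$ is nonsingular. In this case define
$$d_D(x)^2=(x-m_D)'S_D^{-1}(x-m_D),\qquad h_D(x)=\frac{1+d_D(x)^2}{|D|}.$$
The **domain** of $D$ is $\mathcal E(D)=\{x:d_D(x)\le a\}$. If $D$ is not regular, the domain is formed in the same way within the affine hull of $D$.

**Definition 3.** $D$ is a **Mahalanobis FPC** of a dataset $Z$ if $D=Z\cap\mathcal E(D)$.

As in Hennig (2009), the clustering consists of all FPCs. Coinciding points belong to the same FPCs.

Put $\tilde x=(1,x')'$ and $M_D=\sum_{x\in D}\tilde x\tilde x'$. For regular $D$, block inversion gives
$$\tilde x'M_D^{-1}\tilde y=\frac{1+(x-m_D)'S_D^{-1}(y-m_D)}{|D|},\qquad \det M_D=|D|\det W_D.\tag{1}$$
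In particular $h_D(x)=\tilde x'M_D^{-1}\tilde x$, and $x\in\mathcal E(D)$ means $|D|h_D(x)\le c+1$. If $B\subseteq D$ is regular, then $W_B\preceq W_D$ and $M_B\preceq M_D$, so $h_D\le h_B$. The mean of $d_C^2$ over a regular set $C$ is $p$. Hence $r(C)=\max_{x\in C}d_C(x)\ge\sqrt p\ge1$.

### 3.2 Robustness results

Let $C$ be a regular FPC of size $n$. Define $w_N$ and $\sigma_N$ for all integers $N\ge1$ by
$$w_n=n,\qquad w_{N+1}=w_N\sqrt{1+\frac{c+1}{N}},\qquad \sigma_N=\frac{w_N}{N},\tag{2}$$
and put
$$R_n(J)=a\left(\sigma_{n+J}+\sum_{N=n}^{n+J-1}\frac{\sigma_N}{N+1}\right),\qquad J\ge0.\tag{3}$$
This is the distance, in terms of $d_C$, that the domain reaches when $J$ points are added along a ray, each on the current boundary.

Let $K\subseteq C$ be a regular subset, the part of the cluster that is to be retained, and let $k_2=|C\setminus K|$. Let $\vartheta^2$ be the product of the $p-1$ largest eigenvalues of $W_K^{-1}W_C$. Then $\vartheta\ge1$, and $\vartheta=1$ if $p=1$ or $k_2=0$. With $\beta_l=\min\{al,\sqrt{l(n-l)}\}$, define recursively
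$$\rho_J=\max_{0\le j\le J,\ 0\le l\le k_2}\left\{\frac{\beta_l+\sum_{i=1}^j\rho_{J-i}}{n+j-l}+a\vartheta\sigma_{n+j-l}\right\},\qquad J\ge0.\tag{4}$$
By induction, $a\le\rho_0\le\rho_1\le\dots$. Lemma 1 gives conditions under which $\rho_J$ is simply $\vartheta R_n(J)$.

**Theorem 1.** *Let $p\ge1$ and $c>p$. Let $C$ be a regular FPC of $X$, with $K$ and $k_2$ as above. For integers $g,k_1\ge0$ put $U=\{x\in X:d_C(x)\le\rho_{g+k_1}\}$. Assume*
$$|U\setminus C|\le k_1,\tag{5}$$
$$(|B|+g)\,h_B(x)\le c+1\quad\text{whenever }x\in K\subseteq B\subseteq U.\tag{6}$$
*Then for every $Y$ with $|Y|\le g$ there is an FPC $D$ of $X\cup Y$ with $K\subseteq D\cap X\subseteq U$. In particular,*
$$\gamma(C,D\cap X)\ge\frac{n-k_2}{n+k_1}.\tag{7}$$
*If the right side exceeds $\frac12$, then $\Delta(X,C)\ge\frac{g+1}{n+g+1}$.*

Given (5), a simple sufficient condition for (6) is $(n+g+k_1)\max_{x\in K}h_K(x)\le c+1$.

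**Lemma 1.** *(a) The equality $\rho_J=\vartheta R_n(J)$ holds in each of the following cases:*

1. *$k_2=0$ and $2J\le n(c-1)$;*
2. *$(n-k_2)(c-5)\ge9$ and $k_2\le n/2$;*
3. *$(n-k_2)(c-3)\ge4$ and $\rho_0=a\vartheta$.*

*(b) $R_n(J)$ increases strictly from $R_n(0)=a$ to infinity. With $t=1+J/n$,*
$$R_n(J)\le a\,\frac{(c+1)\,t^{(c-1)/2}-2}{c-1}.\tag{8}$$
*The difference between the two sides tends to zero if $n\to\infty$ with $t$ bounded.*

Condition (6) can also be replaced by a count of points near the boundary, which is the form of Hennig's theorem. For $0\le l<n/(c+1)$ and $0\le G\le(n-l)c$, put
$$r_l(G)=\frac1{n-l}\left(\sqrt{\frac{n\,(n-l(c+1))\,((n-l)c-G)}{n-l+G}}-al\right).\tag{9}$$

**Corollary 1.** *Let $C$ be a regular FPC of $X$, let $g,k_1,k_2\ge0$ be integers, and put $G=g+k_1$. Assume $k_2<n/(c+1)$, $G\le(n-k_2)c$, and either $k_2=0$ or $(n-k_2)(c-5)\ge9$. Put $\bar\vartheta=1$ for $p=1$, and $\bar\vartheta^2=(n-k_2)/(n-k_2(c+1))$ otherwise. Suppose that*

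- *at most $k_1$ points of $X\setminus C$ have $d_C(x)\le\bar\vartheta R_n(G)$, and*
- *at most $k_2$ points of $C$ have $d_C(x)>\min_{0\le l\le k_2}r_l(G)$.*

*Then, whenever $|Y|\le g$, some FPC $D$ of $X\cup Y$ satisfies (7).*

For $k_1=k_2=0$ neither radius can be improved, whatever the cluster.

**Theorem 2.** *Let $C\subset\mathbb R^p$ be any regular set of $n$ points with $r(C)\le a$. Let $s>a$ and $g\ge1$. The following are equivalent.*

*(i) In every dataset $X\supseteq C$ with $d_C\ge s$ on $X\setminus C$, the FPC $C$ is preserved under every $Y$ with $|Y|\le g$.*

*(ii)*
$$(n+g)(1+r(C)^2)\le n(1+c)\qquad\text{and}\qquad s>R_n(g).\tag{10}$$

*Moreover, every dataset $X\supseteq C$ with $d_C\ge s$ on $X\setminus C$ satisfies*
$$\Delta(X,C)\ge\min\left\{1-\frac{1+r(C)^2}{1+c},\ \ 1-\left(\frac{c+1}{(c-1)s/a+2}\right)^{2/(c-1)}\right\}.\tag{11}$$

A cluster that is not preserved need not be dissolved. The next result shows that $R_n$ is nevertheless the correct threshold for dissolution of suitable clusters. It also addresses the radii $r_l$ with $l\ge1$. For $s>a$, let $X(C,s)$ consist of $C$ and $n$ copies of a point with $d_C=s$, and let $g_0=\min\{g:R_n(g)\ge s\}$.

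**Theorem 3.** *(a) Let $p=1$, let $n$ be even, and let $C$ consist of $n/2$ copies of each of $-1$ and $1$. Then $\Delta(X(C,s),C)=g^*/(n+g^*)$, where $g^*=\min\{g_0,\lfloor n(c-1)/2\rfloor+1\}$.*

*(b) Let $p\ge1$ and $c>p+2$. There are $\varepsilon>0$ and, for all large $n$, regular sets $C_n$ of size $n$ with $r(C_n)\le a$ such that $\Delta(X(C_n,s),C_n)=g_0/(n+g_0)$ whenever $g_0\le\varepsilon n$.*

*(c) Let $c\ge3$, $1\le l<n/(c+1)$ and $1\le g\le(n-l)c$. Let $X=C$ be a regular FPC containing a set $L$ of $l$ copies of a point $z$ with $d_C(z)=a$. Suppose that some $x\in C\setminus L$ on the segment from $m_C$ to $z$ has $d_C(x)\ge1$ and $d_C(x)>r_l(g)$. Then $g$ points can be added so that no FPC contains $C\setminus L$.*

Parts (a) and (b) also cover $k_1>0$. Take $s=R_n(g+k_1)$ with $g\ge1$, and regard the outermost $k_1$ of the dissolving points constructed in Section 4 as part of $X$. Then $C$ is still an FPC, only $k_1$ other points have $d_C<R_n(g+k_1)$, and $g$ added points dissolve $C$. So no outer radius below $R_n(G)$ works in Corollary 1, provided that these clusters satisfy its inner condition and the bound in (7) exceeds $\frac12$. The factors $\vartheta$ and $\bar\vartheta$, which matter only if both $p\ge2$ and $k_2>0$, are not claimed to be optimal.

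**Theorem 4.** *Mahalanobis FPC analysis is isolation robust of type II in every dimension under either of the following homogeneity conditions.*

*(a) In the dataset $C$ alone, no addition of at most $g$ points dissolves $C$. Here $v=(1+c)^{(g+1)/2}\operatorname{diam}(C)$ suffices.*

*(b) $C$ is regular and satisfies the first inequality in (10). Here $v=\left(\lambda_{\max}(S_C)R_n(g)^2+\operatorname{tr}S_C\right)^{1/2}$ suffices, and $C$ is preserved.*

The condition in (a) is necessary, as the choice $X=C$ shows. In (b), $1+g/n\le(c+1)/(p+1)$. Hence by (8), $v/\sqrt{\lambda_{\max}(S_C)}$ is bounded by a constant depending only on $c$ and $p$.

**Remark 1.** If $\sigma_N$ is replaced by $(N/n)^{(c-1)/2}$ in (4), Theorem 1 holds with $D$ the limit of the usual iteration $D\mapsto(X\cup Y)\cap\mathcal E(D)$ started from $C$.

**Example 1.** Hennig (2009) considers the 50 points $\Phi^{-1}(i/26)$ and $5+\Phi^{-1}(i/26)$, $i=1,\dots,25$, where $\Phi$ is the standard normal distribution function. For $c=\chi^2_{1;0.99}\approx6.635$ the first 25 points form an FPC. The radii for $k_1=k_2=0$, in the units of the data, compare as follows.

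| $g$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| outer radius, Hennig (2009) | 2.60 | 3.00 | 3.53 | 4.25 |
| outer radius, Corollary 1 | 2.60 | 2.93 | 3.29 | 3.66 |
| inner radius, Hennig (2009) | 2.15 | 2.02 | 1.88 | 1.73 |
| inner radius, Corollary 1 | 2.24 | 2.19 | 2.14 | 2.10 |

For $c=\chi^2_{1;0.95}\approx3.841$, the central 23 of these 25 points form an FPC $C$. Hennig obtained only the trivial bound $\Delta\ge\frac1{24}$, and suspected that one or two points cannot dissolve $C$.

Let $K$ be the central 21 points, $g=3$ and $k_1=k_2=2$. Case 3 of Lemma 1(a) applies, since $\frac1{22}+\sigma_{22}\approx0.992$ and $\frac2{21}+\sigma_{21}\approx0.989$. The radius $\rho_5$ is 2.24 in data units, while the second group begins at 3.23. So $U$ consists of the first 25 points and (5) holds. For $|B|=21,\dots,25$, the maxima of the left side of (6) are 4.81, 4.66, 4.43, 3.78 and 3.16, all below $c+1$. Hence even three points cannot dissolve $C$, and $\Delta\ge\frac4{27}$.

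## 4 Proofs

FPCs are affinely equivariant. Except in the proof of Theorem 4, assume therefore that $m_C=0$ and $S_C=I$. Then $d_C(x)=\|x\|$ and $M_C=nI$.

**Proof of Theorem 1.** Start from $D=C$. As long as possible, perform one of the following moves, one point at a time and in any order:

- add a point of $(X\cup Y)\setminus D$ that lies in $\mathcal E(D)$;
- remove a point of $D\setminus K$ that lies outside $\mathcal E(D)$.

Every set visited contains $K$ and is therefore regular.

*Step 1: termination.* Put $\Psi(D)=\det M_D/w_{|D|}^2$, and let $N=|D|$. Adding $x$ multiplies $\det M_D$ by
$$1+h_D(x)\le1+\frac{c+1}N=\frac{w_{N+1}^2}{w_N^2}.$$
Removing $x$ multiplies it by
$$1-h_D(x)<1-\frac{c+1}{N}<1-\frac{c+1}{N+c}=\frac{w_{N-1}^2}{w_N^2}.$$
So $\Psi$ never increases, and it decreases strictly at removals. A cycle would contain a removal. Hence no set is visited twice, and the procedure stops.

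*Step 2: the covariance matrix.* Every visited set $D$ of size $N$ has $\Psi(D)\le\Psi(C)=n^{p-1}$. By (1), this means $\det W_D\le n^{p-1}N\sigma_N^2$. Since $W_D\succeq W_K$, the product of the $p-1$ smallest eigenvalues of $W_D$ is at least the corresponding product for $W_K$, which is $n^{p-1}/\vartheta^2$. Division gives
$$\lambda_{\max}(S_D)\le\vartheta^2\sigma_N^2.\tag{12}$$

*Step 3: the domain.* List the points outside $C$ that ever enter as $z_1,z_2,\dots$, in order of first entry. The claim is that if exactly $J$ distinct such points have entered so far, then $\|x\|\le\rho_J$ on $\mathcal E(D)$.

Use induction on $J$. The claim for smaller values gives $\|z_i\|\le\rho_{i-1}$ for $i\le J$. The current set $D$ consists of $C\setminus L$, where $l=|L|\le k_2$, and of $j\le J$ of the points $z_1,\dots,z_J$. Its size is $N=n+j-l$.

As $C$ is an FPC, $\|\sum_{x\in L}x\|\le al$. For a unit vector $u$, the Cauchy–Schwarz inequality also gives
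$$\sum_{x\in L}u'x=\sum_{x\in C}\Big(1[x\in L]-\frac ln\Big)u'x\le\sqrt{l(n-l)}.$$
Since $\sum_{x\in C}x=0$ and the $\rho_i$ are nondecreasing,
$$N\|m_D\|\le\beta_l+\sum_{i=1}^j\rho_{J-i}.$$
By (12), every $x\in\mathcal E(D)$ satisfies $\|x\|\le\|m_D\|+a\vartheta\sigma_N$. This is at most $\rho_J$ by (4), which proves the claim.

*Step 4: the final set.* Put $G=g+k_1$. If $z_{G+1}$ existed, then $z_1,\dots,z_{G+1}$ would all have norm at most $\rho_G$. They would lie in $Y\cup(U\setminus C)$, which has at most $G$ points by (5). So at most $G$ points enter, and $B=D\cap X$ always satisfies $K\subseteq B\subseteq U$. For $x\in K$, (6) gives
$$|D|h_D(x)\le(|B|+g)h_B(x)\le c+1.$$
Thus $K\subseteq\mathcal E(D)$. When no move is possible, $D$ is therefore an FPC. The remaining assertions follow from $K\subseteq D\cap X\subseteq U$. ∎

**Proof of Lemma 1.** Put $q_N=\sqrt{1+(c+1)/N}$ and
$$\delta_N=\frac{w_{N+1}-w_N}{N+1}=\sigma_{N+1}-\sigma_N+\frac{\sigma_N}{N+1}=\frac{(c+1)w_N}{N(N+1)(q_N+1)}.$$
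Then $t_J:=R_n(J)/a=1+\delta_n+\dots+\delta_{n+J-1}$. Since $q_N$ decreases,
$$\frac{\delta_{N+1}}{\delta_N}\ge\frac{\sqrt{N(N+c+1)}}{N+2}.\tag{13}$$

(a) Suppose first that $\rho_0=a\vartheta$, as holds in cases 1 and 3. For $l\le k_2$ and $b=n-l$, this gives $\beta_l/(a\vartheta)+w_b\le b$.

By induction on $J$, it suffices to show for $j\le J$ and $N=b+j$ that
$$\frac{\beta_l}{a\vartheta}+w_N\le Nt_J-\sum_{i=1}^jt_{J-i},$$
with equality for $j=J$, $l=0$. Telescoping yields
$$w_N=w_b+\sum_{i=1}^j(N-i+1)\delta_{N-i},$$
$$Nt_J-\sum_{i=1}^jt_{J-i}=b+\sum_{i=1}^J\big(b+(j-i+1)_+\big)\delta_{n+J-i}.$$
These identities give the equality for $j=J$, $l=0$. They reduce the inequality to
$$\sum_{i=1}^j(N-i+1)\delta_{N-i}\le\sum_{i=1}^J\big(b+(j-i+1)_+\big)\delta_{n+J-i}.\tag{14}$$

*Case 3.* By (13), $\delta_{i+1}\ge\delta_i$ whenever $i(c-3)\ge4$, hence for all $i\ge n-k_2$. As $N\le n+J$, (14) holds term by term.

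*Case 1.* Here $b=n$. By the above, one may assume $j<J$ and $n(c-3)<4$. Then $J\le n(c-1)/2<n+2$, so $j\le n$. Also $n(c-1)\ge2$, so by (13) the sequence $\omega_i=(i+1)\delta_i$ is nondecreasing for $i\ge n$.

The left side of (14) is thus the sum of the $j$ smallest of $\omega_n,\dots,\omega_{n+J-1}$. The right side is $\sum_{i=1}^J\pi_i\omega_{n+J-i}$, with
$$\pi_i=\frac{n+(j-i+1)_+}{n+J-i+1}\in[0,1].$$
It is therefore enough that $\sum_i\pi_i\ge j$. This follows from
$$\sum_{i\le j}(1-\pi_i)\le\frac{j(J-j)}{n+J-j}\le\frac{n(J-j)}{n+J-j}\le\sum_{i>j}\pi_i.$$

*Case 2.* This reduces to case 3 once $\rho_0=a\vartheta$ is shown. Since $\vartheta\ge1$, it suffices to prove
$$\min\left\{\frac lb,\sqrt{\frac l{cb}}\right\}\le1-\sigma_b\qquad\text{for }1\le l\le k_2,\ b=n-l.$$
Note that $b\ge l$ and $c>5$. For $N\ge n-k_2$, the assumption gives
$$\frac{\sigma_{N+1}}{\sigma_N}=\frac{\sqrt{N(N+c+1)}}{N+1}\ge\frac{N+3}{N+1}.$$
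Hence
$$\sigma_b\le\eta:=\frac{(b+1)(b+2)}{(b+l+1)(b+l+2)}.$$
There are three ranges of $b$.

- If $b\ge3l$, then $b(b-l)\ge(l+1)(l+2)$, which is equivalent to $l/b\le1-\eta$.
- If $2l\le b<3l$, then $\eta\le\frac35$ and $\sqrt{l/(cb)}<10^{-1/2}<\frac25$.
- If $l\le b<2l$, then $\eta\le\frac12$ and $\sqrt{l/(cb)}<5^{-1/2}<\frac12$.

(b) Strict monotonicity follows from $\delta_N>0$. Put $\kappa=(c-1)/2$. Bernoulli's inequality $1+(c+1)/N\le(1+1/N)^{c+1}$ gives $\sigma_N\le(N/n)^\kappa$ for $N\ge n$. Therefore
$$\frac{R_n(J)}a\le t^\kappa+\int_n^{n+J}\Big(\frac xn\Big)^\kappa\frac{dx}x=t^\kappa+\frac{t^\kappa-1}{\kappa},$$
which is (8). The logarithms of the two sides of Bernoulli's inequality differ by $O(N^{-2})$. So $\sigma_N=(N/n)^\kappa e^{O(1/n)}$ uniformly in $N\ge n$. This shows that $R_n$ is unbounded and, by convergence of Riemann sums, gives the last assertion. ∎

**Proof of Corollary 1.** Let $K=\{x\in C:\|x\|\le\min_{l\le k_2}r_l(G)\}$ and $k=|C\setminus K|\le k_2$. For $L\subseteq C\setminus K$ with $l=|L|\ge1$,
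$$M_{C\setminus L}=\frac1l\sum_{z\in L}(nI-l\tilde z\tilde z').\tag{15}$$
Each summand is positive definite, because $l\|\tilde z\|^2\le l(c+1)<n$. In particular, $K$ is regular.

Convexity of $M\mapsto\tilde x'M^{-1}\tilde x$ and the Sherman–Morrison formula give $nh_{C\setminus L}(x)\le f_l(\|x\|)$, where
$$f_l(t)=1+t^2+\frac{l(1+at)^2}{n-l(c+1)}=\frac n{n-l}\left(1+\frac{((n-l)t+al)^2}{n(n-l(c+1))}\right).$$
This bound also holds for $l=0$. By (9), for $t\ge0$,
$$f_l(t)\le\frac{n(c+1)}{n-l+G}\iff t\le r_l(G).\tag{16}$$

All eigenvalues of $W_K^{-1}W_C$ are at least 1. By (1), (15) and concavity of $\log\det$,
$$\vartheta^2\le\frac{\det W_C}{\det W_K}=\frac{n-k}n\,\frac{\det M_C}{\det M_K}\le\frac{n-k}{n-k(c+1)}.$$
The last expression increases with $k$, so $\vartheta\le\bar\vartheta$.

If $k_2=0$, then $1\le r(C)^2\le r_0(G)^2=(nc-G)/(n+G)$, and case 1 of Lemma 1(a) applies. Otherwise case 2 applies, with $k$ in place of $k_2$. Thus $\rho_G\le\bar\vartheta R_n(G)$, and (5) holds.

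Finally let $x\in K\subseteq B\subseteq U$, and put $L=C\setminus B$. Then $|B|+g\le n-l+G$ and $h_B(x)\le h_{C\setminus L}(x)$. So (16) gives (6), and Theorem 1 applies. ∎

**Proof of Theorem 2.** The first inequality in (10) is equivalent to $r(C)^2\le(nc-g)/(n+g)$. Hence (ii) implies (i) by Corollary 1 with $k_1=k_2=0$.

Suppose that the first inequality fails. Choose $x\in C$ with $\|x\|=r=r(C)$, and let $Y$ consist of $g$ copies of $y=-x/r^2$. In any dataset $X$, an FPC $D$ of $X\cup Y$ with $D\cap X=C$ must equal $C$ or $C\cup Y$. The first is impossible because $\|y\|\le1<a$. For the second, $\tilde y'\tilde x=0$ gives $M_{C\cup Y}\tilde x=n\tilde x$, so
$$(n+g)h_{C\cup Y}(x)=\frac{(n+g)(1+r^2)}n>c+1.$$
Thus $C$ is not preserved.

Suppose that the second inequality fails, so that $1\le g_0\le g$. Take $X=X(C,s)$, with the $n$ copies at $su$ for a unit vector $u$. Add the points
$$y_i=R_n(i-1)\,u,\qquad i=1,\dots,g_0.\tag{17}$$
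Put $C^{(i)}=C\cup\{y_1,\dots,y_i\}$. By induction, $C^{(i)}$ has mean $(R_n(i)-a\sigma_{n+i})u$, and $u$ is an eigenvector of its covariance matrix with eigenvalue $\sigma_{n+i}^2$. Indeed, with $N=n+i$, the next point differs from the current mean by $a\sigma_Nu$. It moves the mean by $a\sigma_Nu/(N+1)$ and changes the eigenvalue to
$$\frac{N\sigma_N^2}{N+1}\Big(1+\frac c{N+1}\Big)=\sigma_{N+1}^2.$$
Consequently $R_n(i)u\in\mathcal E(C^{(i)})$.

Let $D\supseteq C$ be an FPC that omits the copies of $su$. Its domain is convex and contains $0$. So $D=C^{(i)}$ for some $0\le i\le g_0$, and the domain contains the segment from $0$ to $R_n(i)u$. This segment contains $y_{i+1}$ if $i<g_0$, and $su$ if $i=g_0$. Both are contradictions. Hence
$$\text{every FPC that contains }C\text{ contains all copies of }su,\tag{18}$$
and $C$ is not preserved.

If $g$ points dissolve $C$, then one of the inequalities in (10) fails. Using (8) and solving for $g/(n+g)=1-1/t$ gives (11). ∎

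**Proof of Theorem 3.** In $X=X(C,s)$, a set $D$ that contains the $n$ copies has $\gamma(C,D\cap X)\le\frac12$.

(a) An FPC that contains more than half of $C$ contains all of $C$. So $C$ is dissolved exactly if it is not preserved. Since $r(C)=1$, the smallest $g$ violating (10) is $g^*$. Both constructions in the preceding proof apply to $X(C,s)$, and the assertion follows.

(b) Let $Q$ be the uniform distribution on the ball $\Omega$ of radius $\sqrt{p+2}$ about $0$. Its covariance matrix is $I$. Choose sets $C_n$ with mean $0$ and covariance matrix $I$ whose empirical distributions converge weakly to $Q$, with $r(C_n)\to\sqrt{p+2}$. Standardized samples from $Q$ almost surely have these properties.

As $c>p+2$, the first inequality in (10) holds for $g\le\varepsilon n$ if $\varepsilon$ is small and $n$ is large. Fewer than $g_0$ points then cannot dissolve $C_n$.

It remains to show that the points (17) dissolve $C_n$ for small $\varepsilon$ and large $n$. Otherwise there is a sequence $n\to\infty$, with $g_0/n\to0$, of FPCs $D_n$ that omit the copies and contain more than half of $C_n$. By (8), all these sets lie in a fixed compact set. Along a subsequence their empirical distributions converge to some $P\le2Q$, and so do their first two moments.

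The covariance matrix of $P$ is nonsingular. So the domains $\mathcal E(D_n)$ converge to the ellipsoid $E$ defined by the moments of $P$. Since $Q(\partial E)=0$ and $g_0/n\to0$, the distribution $P$ is uniform on $A=E\cap\Omega$.

Change coordinates temporarily so that $P$ has mean $0$ and covariance matrix $I$. Then $E$ is the ball of radius $a$ about $0$, and $\Omega=\{\psi\le1\}$ for a quadratic polynomial $\psi$. For an orthogonal matrix $O$, the set $OA\subseteq E$ has the same volume and the same first two moments as $A$. Hence
$$\int_{OA\setminus A}\psi=\int_{A\setminus OA}\psi.$$
The two sets have equal volume, with $\psi>1$ on the first and $\psi\le1$ on the second. So both are null sets.

The convex body $A$ is therefore a ball about $0$. Its covariance matrix forces its radius to be $\sqrt{p+2}<a$. Thus $E\cap\Omega$ lies in the interior of $E$, and convexity of $\Omega$ gives $A=\Omega$.

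It follows that $P=Q$. In the original coordinates, $E$ is then the ball of radius $a$ about $0$, so $D_n\supseteq C_n$ for large $n$. This contradicts (18).

(c) Write $z=au$, $x=tu$ and $B=C\setminus L$. Then $m_B=-\mu u$ with $\mu=al/(n-l)<1/a$. Further, $u$ is an eigenvector of $S_B$ with eigenvalue
$$\tau^2=\frac{n(n-l(c+1))}{(n-l)^2}\le1.$$
So $\zeta=d_B(x)=(t+\mu)/\tau\ge1$. Let $Y$ consist of $g$ copies of $y=-(\mu+\tau/\zeta)u$.

An FPC containing $B$ must be one of $B$, $C$, $B\cup Y$ and $C\cup Y$. The first two are excluded by $d_B(y)\le1$ and $\|y\|\le1+1/a\le a$.

By (1), $\tilde y'M_B^{-1}\tilde x=0$. Hence $h_{B\cup Y}(x)=h_B(x)=f_l(t)/n$, and (16) shows that $x\notin\mathcal E(B\cup Y)$.

Finally, $(1-a\|y\|)^2\le c$, so
$$nh_{C\cup Y}(z)=1+c-\frac{g(1-a\|y\|)^2}{n+g(1+\|y\|^2)}>\frac{n(1+c)}{n+g}.$$
Thus $z\notin\mathcal E(C\cup Y)$. ∎

**Proof of Theorem 4.** The distances within $C$ determine $C$ up to isometry, so they determine both values of $v$.

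(a) Put the origin at a point of $C$, and let $\ell=\operatorname{diam}(C)$ and $q=\sqrt{1+c}$. For any nonempty $D$, regular or not, any $x\in\mathcal E(D)$ and any unit vector $u$,
$$u'x\le u'm_D+a\sqrt{u'S_Du}\le q\sqrt{(u'm_D)^2+u'S_Du}\le q\max_{z\in D}\|z\|.$$
One of the $g+1$ shells $\{\ell q^i<\|x\|\le\ell q^{i+1}\}$, $i=0,\dots,g$, contains no added point. For this $i$, let $Y'$ consist of the added points of norm at most $\ell q^i$.

By assumption, $C\cup Y'$ has an FPC $D$ with $|D\cap C|>n/2$. Its domain lies in the ball of radius $\ell q^{i+1}\le v$. This ball contains no point of $Y\setminus Y'$ or of $X\setminus C$. So $D$ is an FPC of $X\cup Y$.

(b) If $d_C(x)\le R_n(g)$, the mean squared distance from $x$ to the points of $C$ is $\|x-m_C\|^2+\operatorname{tr}S_C\le v^2$. Hence $i(C)>v$ implies $d_C>R_n(g)$ on $X\setminus C$, and Theorem 2 applies. ∎

**Proof of Remark 1.** Let $D'$ be the successor of a regular set $D$, and let their sizes be $N'$ and $N$. The set $D'$ minimizes $\sum(d_D^2-c)$ over all subsets of $X\cup Y$. Therefore
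$$N'\operatorname{tr}(S_D^{-1}S_{D'})\le\sum_{x\in D'}d_D(x)^2\le Np+c(N'-N).$$
Using $\log x\le x-1$ twice,
$$\log\frac{\det S_{D'}}{\det S_D}\le(c-p)\Big(1-\frac N{N'}\Big)\le(c-p)\log\frac{N'}N.$$
So $\det M_D/|D|^{c+1}$ does not increase. This gives (12) with $\sigma_N=(N/n)^{(c-1)/2}$, as long as the iterates contain $K$.

Steps 3 and 4 of the proof of Theorem 1 now apply inductively to the iterates, with points that enter simultaneously listed in any order. They show that $K\subseteq D\cap X\subseteq U$ throughout. For $c>p$ the iteration reaches an FPC after finitely many steps (Hennig and Christlieb (2002)). ∎
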